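\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{{\mathbb R}}
\def\argmin{\operatornamewithlimits{arg\,min}}
\def\sign{\operatorname{sign}}
\def\defin{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Complexity Analysis of Regularization Paths\\ for All Polyhedral Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case, the regularization path of the Lasso with $p$ variables has $(3^p+1)/2$ linear segments. We ask whether another penalty, or a less exact way of following the path, can avoid this exponential growth. We prove that \emph{every} polyhedral norm on $\R^p$ has a path with at least $2^p$ segments. For every generalized Lasso the lower bound has base $3$, and for every norm built from sums and maxima over disjoint groups the worst case is exactly $(3^p+1)/2$. We then show that the same number is a topological obstruction. On one explicit dataset, every continuous path that satisfies the Lasso optimality conditions up to a prescribed, arbitrarily large factor visits $(3^p+1)/2$ sign patterns. This covers reweighted, sorted and nonconvex penalties. It also shows that the Lasso has the shortest worst-case path among all polyhedral penalties that strictly reward zeros.
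\end{abstract}

\section{Introduction}

Prior knowledge about a regression vector is often expressed by a polyhedral penalty. The $\ell_1$-norm favors zeros \citep{tibshirani}, sums of $\ell_\infty$-norms select groups \citep{zhao}, the generalized Lasso favors piecewise constant or piecewise polynomial signals \citep{genlasso}, and the sorted $\ell_1$-norm clusters coefficients \citep{slope}. With a quadratic loss, all of them have piecewise linear regularization paths \citep{rosset}. Homotopy algorithms, which go back to \citet{markowitz} and were brought to the Lasso by \citet{osborne} and \citet{efron}, compute such a path at the cost of one step per linear segment.

Exponential lower bounds on the number of steps have been obtained one problem at a time. Following \citet{klee}, they were given for linear complementarity problems by \citet{murty} and \citet{fathi}, and for support vector machines by \citet{gartner}. For the Lasso, \citet{mairal} found the exact worst case, $(3^p+1)/2$. Later work showed that the Lasso path becomes polynomial when Gaussian noise is added to the design \citep{li,sharma}. It is then natural to suspect that long paths come from a coincidence between the data and the $\ell_1$-norm. One could hope to remove them without touching the data, either by choosing another penalty or by relaxing the optimality conditions along the path. We study both possibilities.

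Our first contribution is a lower bound for all polyhedral penalties. We show that every polytope of dimension $d$ carries a parametric quadratic program with at least $2^{d+1}-1$ segments, which is exact for simplices. It follows that every polyhedral norm on $\R^p$ has a regularization path with at least $2^p$ segments. For the penalty $\|Dw\|_1$, with $D$ any matrix of rank $r$, we obtain more than $3^{r-1}$ segments. For the $\ell_\infty$-norm, the $\ell_1/\ell_\infty$ group norms and their nested versions, we find the exact worst case, which equals that of the Lasso. The idea of making a new variable replay an existing path is classical \citep{klee,amenta,mairal}. What is new, to our knowledge, is that the polytope does not have to be chosen, because the replay can be confined to a thin layer along any facet.

Our second contribution concerns approximate paths. We take the triangular datasets of \citet{mairal}, with explicit parameters, and analyze them by a continuity argument that never solves the Lasso. The argument applies to every continuous path on which the correlations are at most a constant times $\lambda$, and on which a variable enters or leaves only at correlation at least $\lambda$. Every such path visits $(3^p+1)/2$ sign patterns. A single dataset is thus pathological for a large family of losses, penalties and path-following rules at once. Results in a similar spirit are known in linear programming, for wide neighborhoods of the central path \citep{allamigeon} and for families of steepest-edge rules \citep{black}.

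We do not obtain the base $3$ for every polyhedral norm. Section~\ref{sec:ccl} explains that this would settle an open conjecture of \citet{kalai}.

Section~\ref{sec:background} collects the facts we need about polyhedral penalties. Section~\ref{sec:worst} treats exact paths, and Section~\ref{sec:approx} treats approximate ones.

\section{Background on Polyhedral Penalties}\label{sec:background}

The facts in this section are standard or elementary, and we prove them for completeness. A \emph{polyhedral penalty} is a function
\[
\Omega(w)\defin\max_{u\in P}u^\top w ,
\]
where $P\subset\R^p$ is a polytope containing $0$. Its \emph{rank} is the dimension of $P$. The penalty is a norm when $P=-P$ and the rank is $p$, and $P$ is then the unit ball of the dual norm. For $y$ in $\R^n$ and $X$ in $\R^{n\times p}$ of full column rank, the regularization path is
\begin{equation}\label{eq:primal}
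w^\star(\lambda)\defin\argmin_{w\in\R^p}\ \tfrac12\|y-Xw\|_2^2+\lambda\,\Omega(w),\qquad \lambda>0 .
\end{equation}
We study it through the parametric quadratic program
\begin{equation}\label{eq:qp}
u(t)\defin\argmin_{u\in P}\ \tfrac12u^\top Qu-(a+tb)^\top u,\qquad t\in\R,
\end{equation}
where $Q$ is positive definite and $P$ may be any polytope. Write $N_P(u)$ for the normal cone of $P$ at $u$. The solution of Eq.~(\ref{eq:qp}) is the unique $u$ in $P$ such that
\begin{equation}\label{eq:kkt}
a+tb-Qu\in N_P(u).
\end{equation}
A \emph{segment} of a continuous piecewise linear function is a maximal interval of positive length on which it is affine. Constant and unbounded segments are counted. A \emph{kink} is a common endpoint of two segments. We write $f(P)$ for the number of nonempty faces of $P$, including $P$ itself.

\begin{lemma}[{\bfseries Piecewise Linearity}]\label{lem:pl}
The solution of Eq.~(\ref{eq:qp}) is continuous and piecewise linear, with at most $f(P)$ segments.
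\end{lemma}
\begin{proof}
The point $u(t)$ is the projection of $Q^{-1}(a+tb)$ onto $P$ for the inner product defined by $Q$, so it is continuous in $t$. The normal cone is constant on the relative interior of a face $F$. If $u(t_1)$ and $u(t_2)$ both lie in this relative interior, every convex combination of $(t_1,u(t_1))$ and $(t_2,u(t_2))$ therefore satisfies Eq.~(\ref{eq:kkt}). The values of $t$ for which $u(t)$ is in the relative interior of $F$ thus form an interval, on which $u$ is affine. These intervals partition $\R$.
\end{proof}

\begin{lemma}[{\bfseries Dual Path}]\label{lem:dual}
Let $Q=(X^\top X)^{-1}$, $b=QX^\top y$ and $a=0$. Then $w^\star(\lambda)=b-\lambda Q\,u(1/\lambda)$, and $w^\star$ has as many segments as the restriction of $u$ to $t>0$. Every pair $(Q,b)$ with $Q$ positive definite arises in this way.
\end{lemma}
\begin{proof}
A vector $w$ solves Eq.~(\ref{eq:primal}) if and only if $X^\top(y-Xw)=\lambda u$ for a subgradient $u$ of $\Omega$ at $w$. This means that $w=b-\lambda Qu$ with $u\in P$ and $w\in N_P(u)$. Dividing by $\lambda$ gives Eq.~(\ref{eq:kkt}) with $t=1/\lambda$. The function $\lambda\mapsto\lambda u(1/\lambda)$ is affine on an interval if and only if $u$ is affine on the reciprocal interval. For the last claim, take $X=Q^{-1/2}$ and $y=Xb$.
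\end{proof}

We denote by $k(\Omega)$ the largest number of segments of the path~(\ref{eq:primal}) over all datasets, and by $L(P)$ the largest number of segments of the path~(\ref{eq:qp}) over all $(Q,a,b)$. A positive definite form on a subspace extends to the whole space. Hence $L(P)$ depends only on $P$ up to affine isomorphism, and $k(\Omega)$ only on $P$ up to linear isomorphism. In particular, we may always work in coordinates in which $P$ is full-dimensional.

Our examples are obtained by passing to a limit, with the help of two more lemmas. We say that a function is \emph{bent} on an open interval if it is not affine there. A continuous piecewise linear function that is bent on $m$ disjoint open intervals has at least $m+1$ segments.

\begin{lemma}[{\bfseries Persistence of Kinks}]\label{lem:bent}
If $\varphi_M\to\varphi$ pointwise and $\varphi$ is bent on each of finitely many open intervals, then so is $\varphi_M$ for all large $M$.
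\end{lemma}
\begin{proof}
Each interval contains three parameters at which the points of the graph of $\varphi$ are not collinear. This is an open condition on the three values.
\end{proof}

\begin{lemma}[{\bfseries Separation of Scales}]\label{lem:scales}
Let $P$ be a polytope whose points are written $(v,h)$. Let $\psi(v,h)$ be a quadratic function that is strictly convex in $v$, and let $\chi(h)$ be a strictly convex quadratic function. Then $\psi+M\chi$ is strictly convex for $M$ above a threshold that depends only on the Hessians. As $M\to\infty$, its minimizer over $P$ converges to $(\bar v,\bar h)$, where $\bar h$ minimizes $\chi$ over the projection of $P$, and $\bar v$ minimizes $\psi(\cdot,\bar h)$ over the slice $P_{\bar h}\defin\{v:(v,\bar h)\in P\}$.
\end{lemma}
\begin{proof}
Strict convexity follows by taking a Schur complement. The minimizer $(v_M,h_M)$ satisfies
\[
0\le M\big(\chi(h_M)-\chi(\bar h)\big)\le\psi(\bar v,\bar h)-\psi(v_M,h_M).
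\]
The right side is bounded because $P$ is compact. Every cluster point $(v,h)$ therefore satisfies $\chi(h)=\chi(\bar h)$ and $\psi(v,h)\le\psi(\bar v,\bar h)$. By strict convexity, $h=\bar h$ and then $v=\bar v$.
\end{proof}

\section{Worst-Case Complexity}\label{sec:worst}

We begin with an upper bound. For the $\ell_1$-norm, $P$ is a cube with $3^p$ faces, and the bound is that of \citet{mairal}.

\begin{proposition}[{\bfseries Upper Bound}]\label{prop:upper}
Every polyhedral penalty satisfies $k(\Omega)\le f(P)$. Every polyhedral norm satisfies $k(\Omega)\le(f(P)+1)/2$.
\end{proposition}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:pl} and~\ref{lem:dual}. For a norm and $a=0$, the function $u$ is odd, and it is linear near $t=0$ because $0$ is interior to $P$. If it has $k$ segments on $t>0$, it has $2k-1$ segments on $\R$.
\end{proof}

The next proposition turns a long path on a facet into a longer path on the polytope.

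\begin{proposition}[{\bfseries Adversarial Strategy Along a Facet}]\label{prop:facet}
Let $P$ be a polytope of positive dimension and let $F$ be a facet of $P$.
\begin{enumerate}
\item[(i)] $L(P)\ge2L(F)+1$.
\item[(ii)] If $P$ has a center of symmetry, then $L(P)\ge3L(F)$.
\item[(iii)] If $0\in P$ and $0\notin F$, the penalty defined by $P$ satisfies $k(\Omega)\ge L(F)+1$.
\end{enumerate}
\end{proposition}

The construction can be described as follows.
\begin{itemize}
\item A stiff quadratic term forces the height $h$ above $F$ to follow the parameter $t$, until $h$ reaches an end of its range.
\item The other coordinates solve the problem given on $F$, with a parameter $\tau$ that is affine in $(t,h)$. This parameter changes direction whenever $h$ starts or stops moving.
\item We know nothing about the slices of $P$ far from $F$. We therefore let $\tau$ move so fast that the second replay is over while the slices are still close to $F$.
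\end{itemize}

\begin{proof}
Let $m=L(F)-1$. In each case we choose coordinates $(v,h)$, with $h$ scalar, in which $P$ is full-dimensional and $F$ is a slice. We identify $F$ with the set of its $v$-coordinates. Choose $(Q_0,a_0,b_0)$ such that
\[
v_0(\tau)\defin\argmin_{v\in F}\ \tfrac12v^\top Q_0v-(a_0+\tau b_0)^\top v
\]
has $m$ kinks. After rescaling $b_0$, they lie in $(-1,1)$. Thus $v_0$ is bent on disjoint open intervals $J_1,\dots,J_m\subset(-1,1)$. When $F$ is a point, there is no variable $v$ and $m=0$.

{\bfseries Definition of the new problem:}
For (i) and (ii), choose affine coordinates such that $h$ ranges over $[-1,1]$ on $P$ and $F=P_{-1}$. In case (ii), put the center of symmetry at the origin. For $0<\varepsilon<1/2$, define
\[
\tau(t,h)=\frac{2h-t+1}{\varepsilon}-2,\qquad
\psi_t(v,h)=\tfrac12v^\top Q_0v-\big(-ha_0+\tau(t,h)\,b_0\big)^\top v,\qquad
\chi_t(h)=\tfrac12(h-t)^2 .
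\]
For large $M$, the function $\psi_t+M\chi_t$ is an objective of the form~(\ref{eq:qp}), up to a term that depends only on $t$. By Lemma~\ref{lem:scales}, its minimizer converges pointwise to $(\bar v_\varepsilon(t),\bar h(t))$. Here $\bar h(t)$ is the projection of $t$ onto $[-1,1]$, and $\bar v_\varepsilon(t)$ minimizes $\psi_t(\cdot,\bar h(t))$ over $P_{\bar h(t)}$. By Lemma~\ref{lem:bent}, it is enough to count disjoint intervals on which this limit is bent.

{\bfseries Two replays near the facet:}
Let $t=-1+\varepsilon x$ with $|x|<3$. Then $\bar h(t)=-1+\varepsilon\max(x,0)$ and $\tau(t,\bar h(t))=|x|-2$.

As $h\to-1$, the slices $P_h$ converge to $F$. Indeed, their cluster points lie in $F$ because $P$ is closed, and every point of $F$ is approached by its convex combinations with a point of $P$ at height $1$. The objectives also converge, uniformly on bounded sets, and the limit problem has a unique solution. Hence
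\[
\bar v_\varepsilon(-1+\varepsilon x)\to v_0(|x|-2)\qquad\text{as }\varepsilon\to0 .
\]
This limit is bent on the $2m$ intervals $\pm(2+J_i)$. By Lemma~\ref{lem:bent}, we can fix $\varepsilon$ such that $\bar v_\varepsilon$ is bent on $2m$ disjoint intervals contained in $\{t:\varepsilon<|t+1|<3\varepsilon\}$. Moreover, $\bar h$ is bent on $(-1-\varepsilon,-1+\varepsilon)$ and on $(1-\varepsilon,1+\varepsilon)$. These $2m+2$ intervals are disjoint, so $L(P)\ge2m+3$. This proves (i).

{\bfseries A third replay on the opposite facet:}
In case (ii) we have $P_1=-F$. For $t>1$, the point $\bar v_\varepsilon(t)$ minimizes $\frac12v^\top Q_0v-(-a_0+\tau b_0)^\top v$ over $-F$, with $\tau=(3-t)/\varepsilon-2$. It is therefore equal to $-v_0(-\tau)$. This gives $m$ more intervals, contained in $(3-3\varepsilon,3-\varepsilon)$ and disjoint from the previous ones. Thus $L(P)\ge3m+3$.

{\bfseries Passing to a regularization path:}
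In case (iii), the affine hull of $F$ does not contain $0$. We can therefore choose \emph{linear} coordinates with $h\le1$ on $P$ and $F=P_1$. Keep $\chi_t$ and set
\[
\psi_t(v,h)=\tfrac12v^\top Q_0v-\big(ha_0+(t-3h)\,b_0\big)^\top v .
\]
Now $\psi_t+M\chi_t$ has the form~(\ref{eq:qp}) with $a=0$. Since $0\in P$, the limit path satisfies $\bar h(t)=\min(t,1)$ for $t>0$, and $\bar v(t)=v_0(t-3)$ for $t>1$. It is bent on $(1/2,3/2)$ and on the $m$ intervals $3+J_i$. Lemmas~\ref{lem:bent} and~\ref{lem:dual} give $k(\Omega)\ge m+2$.
\end{proof}

Our first main result follows by induction.

\begin{theorem}[{\bfseries Worst-Case Complexity of Every Polyhedral Penalty}]\label{thm:all}~
\begin{enumerate}
\item[(a)] Every polytope of dimension $d$ satisfies $L(P)\ge2^{d+1}-1$, with equality for simplices.
\item[(b)] Every polyhedral penalty of rank $r\ge1$ satisfies $k(\Omega)\ge2^r$. In particular, $k(\Omega)\ge2^p$ for every polyhedral norm on $\R^p$.
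\item[(c)] For every matrix $D$ of rank $r\ge1$, the penalty $\Omega(w)=\|Dw\|_1$ satisfies $k(\Omega)\ge3^{r-1}+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
A point has $L=1$, so the bound in (a) follows from Proposition~\ref{prop:facet}(i). A simplex has $2^{d+1}-1$ nonempty faces, and Lemma~\ref{lem:pl} gives equality.

The facets of a polytope have no common point, so one of them avoids $0$. Proposition~\ref{prop:facet}(iii) and part (a) then give (b).

In case (c), $P=\{D^\top z:\|z\|_\infty\le1\}$ is a zonotope of dimension $r$. All its faces are zonotopes, and thus have centers of symmetry. By Proposition~\ref{prop:facet}(ii), every facet satisfies $L(F)\ge3^{r-1}$, and we conclude with Proposition~\ref{prop:facet}(iii).
\end{proof}

As functions of the rank, these bounds are optimal up to constant factors. Taking $P$ to be a simplex gives $k(\Omega)<2^{r+1}$ in (b), and taking $D$ to be the identity gives $k(\Omega)=(3^r+1)/2$ in (c). Homogeneity of the penalty is not essential either. A convex piecewise linear function with unique minimizer $0$ agrees near $0$, up to a constant, with a polyhedral penalty of rank $p$. Scaling $y$ down keeps the whole path in that neighborhood, so the bound $2^p$ still holds.

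\subsection{Exact Complexity of Nested $\ell_1/\ell_\infty$-Norms}

A \emph{Hanner norm} is obtained from the absolute value on $\R$ by repeatedly forming $\Omega_1(w_1)+\Omega_2(w_2)$ or $\max(\Omega_1(w_1),\Omega_2(w_2))$ on disjoint groups of variables \citep{hanner}. Examples are the $\ell_1$-norm, the $\ell_\infty$-norm, and $\sum_g\|w_g\|_\infty$ for a partition into groups $g$.

The dual ball of a sum is the product of the dual balls, and a maximum is the dual of the sum of the duals. The corresponding polytopes are thus generated from $[-1,1]$ by products and polarity. Since $f(P_1\times P_2)=f(P_1)f(P_2)$ and $f(P^\circ)=f(P)$, they all have $3^p$ nonempty faces.

We show that one path can visit all these faces. To make the induction work, we ask for slightly more.

\begin{definition}[{\bfseries Alternating Path}]
Let $P=-P$ be full-dimensional. A solution $u$ of Eq.~(\ref{eq:qp}) with $a=0$ is \emph{alternating} if it has $f(P)$ segments and there is a linear form $\ell$ such that $t\mapsto\ell(t,u(t))$ takes both positive and negative values in the interior of every segment.
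\end{definition}

\begin{proposition}[{\bfseries Products and Polars}]\label{prop:alt}
If $P_1$ and $P_2$ have alternating paths, so does $P_1\times P_2$. If $P$ has an alternating path, so does its polar $P^\circ$.
\end{proposition}
\begin{proof}
{\bfseries Products:}
Let $u_i(\cdot)$ be alternating for $P_i$, with data $(Q_i,b_i,\ell_i)$, and let $f_i=f(P_i)$. In the interior of each segment of $u_1(\cdot)$, choose two \emph{witnesses} at which $\ell_1$ has opposite signs. Let $(-T,T)$ contain all the witnesses and all the kinks of $u_1(\cdot)$. Choose $R$ so large that $\tau(t)\defin R\,\ell_2(t,u_2(t))$ covers $[-T,T]$ in the interior of every segment of $u_2(\cdot)$. For $(v,h)$ in $P_1\times P_2$, set
\[
\psi_t(v,h)=\tfrac12v^\top Q_1v-R\,\ell_2(t,h)\,b_1^\top v,\qquad
\chi_t(h)=\tfrac12h^\top Q_2h-t\,b_2^\top h .
\]
Since $\ell_2$ is linear, $\psi_t+M\chi_t$ has the form~(\ref{eq:qp}) with $a=0$. By Lemma~\ref{lem:scales}, its minimizer converges to $(u_1(\tau(t)),u_2(t))$.

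On each segment of $u_2(\cdot)$, the function $\tau$ is affine and not constant. The limit therefore has $f_1f_2$ segments. Each of them contains two interior points at which the linear form $\ell(t,v,h)\defin\ell_1(R\,\ell_2(t,h),v)$ has opposite signs, namely preimages of witnesses under $\tau$.

Surround the $f_1f_2-1$ kinks of the limit by disjoint open intervals that avoid these points. For large $M$, the path has a kink in each interval by Lemma~\ref{lem:bent}, and it has no other kink by Lemma~\ref{lem:pl}. The signs of $\ell$ at the chosen points are also preserved. The path is thus alternating.

{\bfseries The polar path:}
Let $u$ be alternating for $P$, with data $(Q,b,\ell)$, and let $z(t)=tb-Qu(t)\in N_P(u(t))$. Since $u$ is not constant, $b\ne0$. The vector $z(t)$ vanishes exactly when $tQ^{-1}b\in P$, that is, on an interval $[-t_0,t_0]$ with $0<t_0<\infty$. This interval is the middle segment of $u$. Define $u^\circ$, $z^\circ$ and $t_0^\circ$ in the same way for $P^\circ$, with data $Q^\circ=Q^{-1}$ and $b^\circ=Q^{-1}b$.

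For $t>t_0$, let $g(t)=u(t)^\top z(t)=\max_{x\in P}x^\top z(t)>0$ and $t'=t/g(t)$. Omitting the argument $t$, we have
\[
z/g\in P^\circ,\qquad u/g\in N_{P^\circ}(z/g),\qquad t'b^\circ-Q^\circ z/g=u/g .
\]
By Eq.~(\ref{eq:kkt}),
\begin{equation}\label{eq:polar}
u^\circ(t')=z(t)/g(t),\qquad z^\circ(t')=u(t)/g(t)\ne0 .
\end{equation}
In particular $t'>t_0^\circ$. Since $u^\circ(t')^\top z^\circ(t')=1/g(t)$, the same construction applied to $P^\circ$ sends $t'$ back to $t$. The map $t\mapsto t'$ is thus a homeomorphism from $(t_0,\infty)$ onto $(t_0^\circ,\infty)$.

{\bfseries Segments and signs of the polar path:}
Suppose that $u$ is affine on an open interval $I\subset(t_0,\infty)$. Then $u(I)$ lies in the relative interior of one face, and $g(t)=x^\top z(t)$ on $I$ for any fixed point $x$ of that face. The vectors $(t,z(t))$ with $t\in I$ lie in a two-dimensional subspace. The points $(t',u^\circ(t'))=(t,z(t))/g(t)$ lie in this subspace and satisfy $x^\top u^\circ(t')=1$, so they lie on a line. Hence $u^\circ$ is affine on the image of $I$. By symmetry, $t\mapsto t'$ matches the segments of the two paths. Both paths are odd, so $u^\circ$ has $f(P)=f(P^\circ)$ segments.

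Finally, define the linear form $\ell^\circ(t',x)=\ell(t',\,t'b^\circ-Q^\circ x)$. By Eq.~(\ref{eq:polar}),
\[
\ell^\circ(t',u^\circ(t'))=\ell(t,u(t))/g(t).
\]
It therefore takes both signs inside every segment beyond $t_0^\circ$, and by oddness inside every segment before $-t_0^\circ$. On the middle segment it equals $t'\,\ell(1,0)$. On its last segment, the bounded path $u$ is constant while $\ell(t,u(t))$ changes sign, so $\ell(1,0)\ne0$. Thus $u^\circ$ is alternating.
\end{proof}

\begin{theorem}[{\bfseries Exact Complexity of Hanner Norms}]\label{thm:hanner}
Every Hanner norm on $\R^p$ satisfies $k(\Omega)=(3^p+1)/2$.
\end{theorem}
\begin{proof}
For $P=[-1,1]$, the projection $u(t)$ of $t$ onto $P$ is alternating with $\ell(t,u)=2u-t$, which changes sign at $t=-2$, $0$ and $2$. By Proposition~\ref{prop:alt}, the dual ball of every Hanner norm has an alternating path. This path has $3^p$ segments on $\R$, and hence $(3^p+1)/2$ segments on $t>0$. We conclude with Lemma~\ref{lem:dual} and Proposition~\ref{prop:upper}.
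\end{proof}

\section{Approximate Homotopy}\label{sec:approx}

In the previous section, the dataset was adapted to the penalty and the path was exact. We now fix the dataset first. The path-following method may then choose its loss and its penalty, change them along the way, move $\lambda$ in either direction, and make errors. We only ask for the following conditions.

\begin{definition}[{\bfseries $K$-admissible Path}]\label{def:adm}
Let $K\ge1$. Consider a continuous curve $\theta\mapsto(\lambda,w,\omega)$ on $[0,1]$, with $\lambda>0$, $w\in\R^p$ and observation weights $\omega\in[1/K,1]^n$. Define the correlations $c\defin X^\top\operatorname{diag}(\omega)(y-Xw)$. The curve is \emph{$K$-admissible} if, for every $j$:
\begin{enumerate}
\item[(A1)] $|c_j|\le K\lambda$ everywhere;
\item[(A2)] if $w_j(\theta)=0$ and $\theta$ is a limit of parameters at which $w_j$ has the sign $\sigma\in\{-1,+1\}$, then $\sigma c_j(\theta)\ge\lambda(\theta)$.
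\end{enumerate}
\end{definition}

By continuity, (A2) holds as soon as $\sign(w_j)c_j\ge\lambda$ whenever $w_j\ne0$. The following continuous curves are therefore admissible.
\begin{itemize}
\item The Lasso path, with $K=1$.
\item Curves that satisfy the condition $OPT_\lambda(\varepsilon_1,\varepsilon_2)$ of \citet{mairal} with $\varepsilon_2<1$. This condition asks that $|c_j|\le\lambda(1+\varepsilon_1)$ for all $j$, and that $\sign(w_j)c_j\ge\lambda(1-\varepsilon_2)$ when $w_j\ne0$. After rescaling $\lambda$, we can take $K=(1+\varepsilon_1)/(1-\varepsilon_2)$.
\item Paths of weighted $\ell_1$-norms whose weights vary arbitrarily in $[1,K]$, and paths of sorted $\ell_1$-norms with weights in $[1,K]$.
\item Paths of $\|w\|_1+\Omega'(w)$, where $\Omega'$ is any norm invariant under sign changes of the coordinates, such as a group norm. Here $K-1$ is the largest value of $\Omega'$ on a coordinate unit vector.
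\end{itemize}
Since (A2) only concerns the moments when a variable enters or leaves, the definition also covers continuous curves of stationary points for the nonconvex penalties SCAD \citep{fan} and MCP \citep{zhang}, with $K=1$. In all these examples, the squared loss of a residual $e$ may be replaced by any $C^2$ loss $\phi$ with $\phi'(0)=0$ and $1/K\le\phi''\le1$. The weight of that observation is then $\phi'(e)/e$, extended by continuity at $0$.

We use the triangular design of \citet{mairal}, with geometric parameters:
\begin{equation}\label{eq:data}
y=\begin{bmatrix}1\\1\\\vdots\\1\end{bmatrix},\qquad
X=\begin{bmatrix}
\alpha_1&2\alpha_2&\cdots&2\alpha_p\\
0&\alpha_2&\cdots&2\alpha_p\\
\vdots&&\ddots&\vdots\\
0&0&\cdots&\alpha_p
\end{bmatrix},\qquad
\alpha_j=q^{-j},\quad q=8K^2 .
\end{equation}
For $0\le j\le p$, define along the curve
\[
T_j\defin1-2\sum_{i>j}\alpha_iw_i,\qquad \tau_j\defin\alpha_jT_j/\lambda ,
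\]
with $\alpha_0=1$. The number $T_j$ is the response left in each of the first $j$ observations once the variables $j+1,\dots,p$ have been subtracted. We say that level $j$ is \emph{high} if $\tau_j>q/2$, and \emph{low} if $\tau_j<-q/2$. The dataset enters the proof only through the next lemma.

\begin{lemma}[{\bfseries Propagation Rules}]\label{lem:rules}
On a $K$-admissible path for the dataset~(\ref{eq:data}), the following holds for $1\le j\le p$.
\begin{enumerate}
\item[(R1)] If level $j$ is high, then $w_j>0$ and level $j-1$ is low.
\item[(R2)] If $w_j=0$ and $c_j\ge\lambda$, then level $j-1$ is high.
\end{enumerate}
Both rules remain true when the signs are reversed and ``high'' and ``low'' are exchanged.
\end{lemma}
\begin{proof}
Let $e=y-Xw$ and $\eta_j=\alpha_je_j/\lambda$. We have $e_j=T_j-\alpha_jw_j$ and $T_{j-1}=T_j-2\alpha_jw_j$. Hence
\begin{equation}\label{eq:rec}
\alpha_j^2w_j/\lambda=\tau_j-\eta_j,\qquad \tau_{j-1}=q\,(2\eta_j-\tau_j).
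\end{equation}
Let $S_j=\sum_{i\le j}\omega_ie_i$, with $S_0=0$. Then $c_j=\alpha_j(S_j+S_{j-1})$, and (A1) gives $|S_j|\le K\lambda\sum_{i=1}^jq^i$ by induction. Since $\alpha_j\omega_je_j=c_j-2\alpha_jS_{j-1}$, we obtain
\begin{equation}\label{eq:err}
\Big|\omega_j\eta_j-\frac{c_j}{\lambda}\Big|\le\frac{2K}{q-1}\le\frac13 .
\end{equation}
In particular, $|\eta_j|\le K(K+1/3)\le q/6$.

If $\tau_j>q/2$, Eq.~(\ref{eq:rec}) gives $w_j>0$ and $\tau_{j-1}<-q^2/6<-q/2$. This is (R1).

If $w_j=0$ and $c_j\ge\lambda$, Eq.~(\ref{eq:err}) and $\omega_j\le1$ give $\eta_j\ge2/3$. Eq.~(\ref{eq:rec}) then gives $\tau_{j-1}=q\eta_j>q/2$. This is (R2). The reversed rules are proved in the same way.
\end{proof}

A closed interval of parameters is a \emph{$j$-sweep} if level $j$ is high at one endpoint and low at the other. A sweep has positive length.

\begin{proposition}[{\bfseries Tripling of Sweeps}]\label{prop:sweep}
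Consider a $K$-admissible path for the dataset~(\ref{eq:data}). In every $j$-sweep, the vector $\sign(w_1,\dots,w_j)$ takes each value in $\{-1,0,1\}^j$ on an interval of positive length.
\end{proposition}
\begin{proof}
The claim is trivial for $j=0$. For $j\ge1$, it is enough to find inside a $j$-sweep $[\theta_0,\theta_1]$ three $(j-1)$-sweeps, on which $w_j$ is respectively negative, positive and zero. Admissibility is preserved when the curve is reversed, so we may assume that level $j$ is low at $\theta_0$ and high at $\theta_1$.

{\bfseries The two outer sweeps:}
By (R1), $w_j(\theta_0)<0<w_j(\theta_1)$, and level $j-1$ is high at $\theta_0$ and low at $\theta_1$. Let $\theta_-$ and $\theta_+$ be the first and last zeros of $w_j$ in $[\theta_0,\theta_1]$. By (A2) and (R2), level $j-1$ is low at $\theta_-$ and high at $\theta_+$. These are open conditions. For small $\delta>0$, the intervals $[\theta_0,\theta_--\delta]$ and $[\theta_++\delta,\theta_1]$ are thus $(j-1)$-sweeps, with $w_j<0$ on the first and $w_j>0$ on the second.

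{\bfseries The middle sweep:}
For $\sigma=\pm1$, let $Z_\sigma$ be the set of points of $[\theta_0,\theta_1]$ at which $w_j=0$ and $\sigma c_j\ge\lambda$. These two sets are compact and disjoint. They are nonempty because $\theta_-\in Z_{-1}$ and $\theta_+\in Z_{+1}$. Let $I$ be a shortest closed interval with one endpoint in each set. Its interior meets neither of them.

Suppose that $w_j$ is nonzero somewhere in $I$, and take a maximal open subinterval on which it has a constant sign $\sigma$. By (A2), both endpoints of this subinterval lie in $Z_\sigma$. They must be the endpoints of $I$, which lie in different sets, a contradiction. Hence $w_j=0$ on $I$, and $I$ is a $(j-1)$-sweep by (R2).
\end{proof}

We can now state our second main result.

\begin{theorem}[{\bfseries Complexity of Every Continuous Path}]\label{thm:approx}
Let $K\ge1$, and consider the dataset~(\ref{eq:data}). Take any $K$-admissible path that starts with $w=0$ and $\|c\|_\infty<\lambda$, and ends with $\lambda<2q^{-p-1}$. Then $\sign(w)$ takes at least $(3^p+1)/2$ distinct values, each on an interval of positive length. If $w$ is piecewise linear in $\theta$, it has at least $(3^p+1)/2$ segments.
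\end{theorem}
\begin{proof}
We construct $1=\theta_p\ge\theta_{p-1}\ge\dots\ge\theta_0$ such that level $j$ is high at $\theta_j$ and $w_{j+1},\dots,w_p$ vanish on $[0,\theta_j]$. This holds for $j=p$, because $\tau_p=q^{-p}/\lambda>q/2$ at the end of the path.

Assume that $\theta_j$ is given, with $j\ge1$. By (R1), $w_j(\theta_j)>0$ and level $j-1$ is low at $\theta_j$. By (A2) and (R2), level $j-1$ is high at the last zero of $w_j$ before $\theta_j$, and also slightly after it. Thus $[0,\theta_j]$ contains a $(j-1)$-sweep on which $w_j>0$. By Proposition~\ref{prop:sweep}, the path visits all the $3^{j-1}$ patterns whose last nonzero entry is $+1$ in position $j$.

Let $\theta_{j-1}=\inf\{\theta:w_j(\theta)\ne0\}\le\theta_j$. Then $w_j,\dots,w_p$ vanish on $[0,\theta_{j-1}]$. By (A2) and (R2), level $j-1$ is either high or low at $\theta_{j-1}$. It is high because $T_{j-1}=1$ there. This completes the construction.

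Near $\theta=0$ we have $\|c\|_\infty<\lambda$, so (A2) prevents any variable from leaving zero. The zero pattern is therefore also taken on an interval of positive length. In total we have found $1+\sum_{j=1}^p3^{j-1}=(3^p+1)/2$ patterns.

Finally, a coefficient cannot cross zero in the interior of a linear segment, since (A2) would give both $c_j\ge\lambda$ and $c_j\le-\lambda$. The sign pattern is thus constant in the interior of each segment.
\end{proof}

The bound is attained by the exact Lasso path, by Proposition~\ref{prop:upper}. For instance, with $K=1$ and $p=2$, this path has its kinks at $\lambda=1/8$, $1/48$, $1/88$ and $1/168$. Its patterns are $(0,0)$, $(+,0)$, $(+,+)$, $(0,+)$ and $(-,+)$.

Theorem~\ref{thm:approx} also explains why the approximate homotopy algorithm of \citet{mairal} needs few iterations. That algorithm both relaxes the optimality conditions and jumps over clusters of kinks. On the dataset~(\ref{eq:data}), the logarithm of the range of $\lambda$ is $O(p)$ for fixed $K$, so $O(p)$ jumps suffice at any fixed precision. Without the jumps, the relaxation does not save a single segment.

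We end with two consequences. The first one shows that the $\ell_1$-norm is extremal.

\begin{corollary}[{\bfseries Optimality of the Lasso}]\label{cor:best}
Let $\Omega$ be a polyhedral penalty on $\R^p$ that strictly decreases whenever a nonzero coefficient is set to zero. Then $k(\Omega)\ge(3^p+1)/2=k(\|\cdot\|_1)$.
\end{corollary}
\begin{proof}
Let $\delta$ and $\Delta$ be the smallest and largest nonzero absolute values of a coordinate of a vertex of $P$. Let $u$ be a subgradient of $\Omega$ at $w$, with $w_j\ne0$, and let $\tilde w$ be obtained by setting $w_j$ to zero. Then
\[
u_jw_j=\Omega(w)-u^\top\tilde w\ge\Omega(w)-\Omega(\tilde w)>0 .
\]
The subdifferential is a face of $P$, and this inequality holds at all its vertices. Hence $\sign(w_j)u_j\ge\delta$. The curve $(\delta\lambda,w^\star(\lambda))$, with unit observation weights, is therefore $(\Delta/\delta)$-admissible.

The assumption also implies that $\Omega$ is positive away from $0$, so $w^\star(\lambda)=0$ for large $\lambda$. We apply Theorem~\ref{thm:approx} with $K=\Delta/\delta$ on a large enough range of $\lambda$.
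\end{proof}

The columns in Eq.~(\ref{eq:data}) have very different norms, and normalization is known to restrict the possible paths \citep{dragovic}. It does not remove the exponential growth. The extra sign condition below holds for all the examples listed after Definition~\ref{def:adm}.

\begin{corollary}[{\bfseries Normalized Designs}]
For every $K\ge1$ and every $p$, there is a dataset with $2p$ columns of unit norm that has the following property. Every $K$-admissible path that satisfies $w_jc_j\ge0$ for all $j$, starts with $w=0$ and $\|c\|_\infty<\lambda$, and ends at a small enough $\lambda$, visits at least $(3^p+1)/2$ sign patterns.
\end{corollary}
\begin{proof}
Let $(X,y)$ be the dataset~(\ref{eq:data}) for the constant $2K$. Its columns have norm less than $1$. Consider the design and response
\[
\begin{bmatrix}X&0\\ \operatorname{diag}(\beta)&I\end{bmatrix},\qquad\begin{bmatrix}y\\0\end{bmatrix},
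\]
where $\beta\in(0,1)^p$ is chosen so that every column has norm $1$. Write the coefficients as $(w,w')$, and let $c$ be the correlations of $w$ for $(X,y)$.

The correlation of $w'_j$ is $c'_j=-\omega_{p+j}(\beta_jw_j+w'_j)$, and that of $w_j$ is $c_j+\beta_jc'_j$. Condition (A1) thus gives $|c_j|\le2K\lambda$. When $w_j=0$, the condition $w'_jc'_j\ge0$ forces $c'_j=0$, so (A2) holds for $c_j$. The curve $(\lambda,w)$, with the first $p$ weights, is therefore $2K$-admissible for $(X,y)$, and Theorem~\ref{thm:approx} applies.
\end{proof}

\section{Conclusion}\label{sec:ccl}

Exponential regularization paths are not specific to the Lasso. They occur for every polyhedral penalty, and the Lasso is the best case among those that strictly reward zeros. They do not come from exact path following either: on a single dataset, every continuous path that respects the optimality conditions up to a prescribed factor is as long as the exact one.

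Two questions remain open. First, the datasets of Section~\ref{sec:worst} are obtained by limit arguments, and we have not bounded the precision they require. Second, for a general polyhedral norm we prove the bound $2^p$, whereas all the families of norms that we can analyze more precisely have base at least $3$. We do not know whether $k(\Omega)\ge(3^p+1)/2$ holds for every polyhedral norm. By Proposition~\ref{prop:upper}, this would imply the conjecture of \citet{kalai} that every centrally symmetric polytope of dimension $p$ has at least $3^p$ nonempty faces. That conjecture is proved for polytopes invariant under sign changes \citep{sanyal}, and the best general bound we know of in the literature is about $2.01^p$ \citep{flags}.

\end{document}
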